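\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\msg}[1]{\medskip\par\noindent\textbf{#1}\par\smallskip\noindent}

\title{One Count Suffices: A Short Proof of\\ Higher-Order Probe Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order probing describes an $m\times n$ weight matrix by applying it and
its transpose, in alternation, to $r$ linearly independent probes. Shin et al.\
proved that two matrices can have equal responses below order $k\ge2$ and
different responses at order $k$ exactly when $n-r\ge\lfloor k/2\rfloor$ and
$m\ge\lceil k/2\rceil$. Their proof follows the growth of two families of Krylov
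subspaces and treats even and odd $k$ separately. We give a short,
self-contained proof of the full theorem. Its key step is that the probes, the
shared responses to one probe, and the \emph{difference} of the two $k$-th
responses to that probe are linearly independent. Counting these vectors gives
both inequalities for every $k$. For the converse, we verify the original
construction by counting walks on a path. The same proof also determines the
possible ranks of the first nonzero difference.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Probing methods in weight-space learning see a layer only through its responses
to a small set of vectors. Different layers can produce the same responses, so
it is natural to ask when one more response can tell them apart.

MVProbe~\citep{mvprobe} showed that a second-order response can do so.
\citet[Theorem~2]{dsprobe} settled the question at every order, with a necessary
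and sufficient condition on the dimensions. That condition has the form of a
count: among $1,\dots,k$ there are $\lceil k/2\rceil$ odd numbers and
$\lfloor k/2\rfloor$ even ones. Their proof, which is the only earlier one we
know, obtains it from four separate dimension estimates.

We exhibit the vectors that the condition counts. Our contributions are these:
\begin{itemize}
\item We prove necessity from a single linearly independent list, with no
distinction between even and odd orders (Section~\ref{sec:necessity}).
\item We prove sufficiency by one walk count, applied to the construction of
\citet{dsprobe} (Section~\ref{sec:sufficiency}).
\item We show that the same argument gives the exact condition for the first
difference to have a prescribed rank (Section~\ref{sec:rank}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\subsection{Expressiveness of Probing}
ProbeX~\citep{probex} predicts model attributes from the first-order responses
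of one layer. MVProbe adds Gram responses and proves second-order separation
with a pair of rank-one matrices~\citep[Theorem~4.1]{mvprobe}. The closest work
is that of \citet{dsprobe}, to whom Theorem~\ref{thm:main} is due. We retain two
of their ingredients: the passage to a symmetric matrix, and the pair of
matrices used for sufficiency. We replace their verification of that pair and
their argument for necessity.

\subsection{Krylov Sequences and Paths}
Alternating products with a matrix and its transpose, and the associated
symmetric block matrix, are classical in bidiagonalization~\citep{golubkahan};
\citet{band} treat several starting vectors. The growth of block Krylov spaces,
on which the original necessity proof rests, is studied by \citet{grade}. Two
devices used below are textbook material. Powers of an adjacency matrix count
walks~\citep{biggs}. A vector lies outside the span of its predecessors if some
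linear map annihilates them but not it, as in the usual proof that a Jordan
chain is independent.

\section{Background}
\label{sec:background}

\subsection{Higher-Order Responses}
Fix a probe matrix $U=[u_1,\dots,u_r]\in\R^{n\times r}$. The responses of a
matrix $X\in\R^{m\times n}$ are
\[
\Phi_{2q}(X;U)=(X^\top X)^qU,
\qquad
\Phi_{2q+1}(X;U)=X(X^\top X)^qU,
\qquad q\ge0.
\]
We say that $X_1$ and $X_2$ \emph{first separate at order $k$} if
$\Phi_j(X_1;U)=\Phi_j(X_2;U)$ for $1\le j<k$ and
$\Phi_k(X_1;U)\ne\Phi_k(X_2;U)$. Such matrices are necessarily distinct.

\subsection{The Separation Theorem}
\begin{theorem}[{Higher-order separation; \citealp[Theorem~2]{dsprobe}}]
\label{thm:main}
Suppose that $U\in\R^{n\times r}$ has rank $r\ge1$, and let $k\ge2$ be an
integer. Some pair $X_1,X_2\in\R^{m\times n}$ first separates at order $k$ if
and only if
\begin{equation}
n-r\ge\left\lfloor\frac k2\right\rfloor
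\qquad\text{and}\qquad
m\ge\left\lceil\frac k2\right\rceil.
\label{eq:dims}
\end{equation}
\end{theorem}

\section{Motivation}
\label{sec:motivation}

\msg{Which vectors should be counted?}
The responses of orders $1,\dots,k-1$ to one probe are shared by the two
matrices and supply $k-1$ candidates. The obvious last candidate is the $k$-th
response of $X_1$, but it may lie in the span of the earlier ones. The original
proof works with the Krylov spaces of $X_1$ and recovers the missing dimension
from the kernel of $X_2-X_1$ or of its transpose, according to the parity of
$k$. We instead take the \emph{difference} of the two $k$-th responses as the
last vector. It turns out to be orthogonal to all the others, whatever the
parity.

\section{Proof of the Separation Theorem}
\label{sec:proof}

After fixing notation, we prove sufficiency and then necessity. This section
contains the whole proof.

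\subsection{Preliminaries}
\label{sec:prelim}
Regard $\R^n$ and $\R^m$ as the two orthogonal \emph{sides} of
$\R^n\oplus\R^m$, padding vectors with zeros. Set
\[
A=\begin{bmatrix}0&X_1^\top\\ X_1&0\end{bmatrix},
\qquad
B=\begin{bmatrix}0&X_2^\top\\ X_2&0\end{bmatrix}.
\]
Choosing $X_1,X_2$ is the same as choosing symmetric matrices $A,B$ that map
each side into the other. Since $A$ acts as $X_1$ on $\R^n$ and as $X_1^\top$ on
$\R^m$, we have $A^jU=\Phi_j(X_1;U)$, and likewise $B^jU=\Phi_j(X_2;U)$. First
separation at order $k$ therefore means
\begin{equation}
(A^j-B^j)U=0\quad(1\le j<k),
\qquad
(A^k-B^k)U\ne0.
\label{eq:sep}
\end{equation}

\subsection{Sufficiency}
\label{sec:sufficiency}
Assume \eqref{eq:dims}. Then there are orthonormal vectors $z_0,\dots,z_k$ with
\[
z_0\in\operatorname{range}(U),
\qquad
z_1,z_3,\ldots\in\R^m,
\qquad
z_2,z_4,\ldots\in\R^n\cap\operatorname{range}(U)^\perp.
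\]
Let $A=\sum_{i=1}^k(z_iz_{i-1}^\top+z_{i-1}z_i^\top)$ be the adjacency operator
of the path $z_0,\dots,z_k$, and let $B$ be the same sum without the last edge
$i=k$. Both are symmetric and map each side into the other. As $z_i^\top U=0$
for $i\ge1$, we have $AU=BU=z_1c$, where $c=z_0^\top U$ is a nonzero row vector.
Hence
\[
(A^j-B^j)U=(A^{j-1}-B^{j-1})z_1\,c
\qquad(j\ge1).
\]
The vector $(A^{j-1}-B^{j-1})z_1$ is the sum of the endpoints of all walks of
length $j-1$ from $z_1$ that use the last edge. For $j<k$ there is no such walk,
and for $j=k$ the only one is $z_1,z_2,\dots,z_k$. So $(A^j-B^j)U$ is zero for
$j<k$ and equals $z_kc\ne0$ for $j=k$, which is \eqref{eq:sep}.

\subsection{Necessity}
\label{sec:necessity}
Assume \eqref{eq:sep}. Choose a column $u$ of $U$ with $d:=(A^k-B^k)u\ne0$, and
put $v_i:=A^iu=B^iu$ for $1\le i<k$. For $t\ge1$,
\begin{equation}
(A^t-B^t)v_i=(A^{t+i}-B^{t+i})u=
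\begin{cases}
0,& t+i<k,\\
d,& t+i=k.
\end{cases}
\label{eq:shift}
\end{equation}
We claim that no vector in the list
\[
u_1,\ \dots,\ u_r,\ \ v_1,\ \dots,\ v_{k-1},\ \ d
\]
lies in the span of those before it. For the $u_i$ this holds because $U$ has
rank $r$.

For $v_j$, apply $A^{k-j}-B^{k-j}$. By \eqref{eq:sep} and \eqref{eq:shift}, this
map sends every earlier vector to $0$, but it sends $v_j$ to $d\ne0$.

For $d$, the case $j=k-1$ says that $(A-B)v_{k-1}=d$ and that $(A-B)w=0$ for
every $w$ listed before $v_{k-1}$. By symmetry,
$w^\top d=((A-B)w)^\top v_{k-1}=0$. Also $v_{k-1}^\top d=0$, since these two
vectors lie on opposite sides. Thus $d$ is nonzero and orthogonal to every
earlier vector.

The list is therefore linearly independent. Its first $r$ vectors lie in $\R^n$,
and the other $k$ alternate sides, starting in $\R^m$. Counting on each side
gives $n\ge r+\lfloor k/2\rfloor$ and $m\ge\lceil k/2\rceil$. \qed

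\section{Further Results}
\label{sec:results}

\subsection{Rank of the First Difference}
\label{sec:rank}
Theorem~\ref{thm:main} asks only that the $k$-th responses differ. Running its
proof with $p$ probes in place of one shows in how many directions they can
differ (Appendix~\ref{app:rank}).

\begin{theorem}[Separation with prescribed rank]
\label{thm:rank}
Suppose that $U\in\R^{n\times r}$ has rank $r$, and let $1\le p\le r$ and
$k\ge2$ be integers. Some pair $X_1,X_2\in\R^{m\times n}$ first separates at
order $k$ with $\operatorname{rank}\bigl(\Phi_k(X_1;U)-\Phi_k(X_2;U)\bigr)=p$ if
and only if
\[
n-r\ge p\left\lfloor\frac k2\right\rfloor
\qquad\text{and}\qquad
m\ge p\left\lceil\frac k2\right\rceil.
\]
\end{theorem}

\subsection{Maximum First-Separation Order}
The first assertion below is Corollary~1 of \citet{dsprobe}.

\begin{corollary}[Attainable orders]
Let $U$ have rank $r\ge1$. First separation is possible at an order $k\ge2$
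exactly when $k\le\min\{2m,\,2(n-r)+1\}$. For $1\le p\le r$, it is possible with
a difference of rank $p$ exactly when
$k\le\min\{2\lfloor m/p\rfloor,\,2\lfloor(n-r)/p\rfloor+1\}$.
\end{corollary}

\begin{proof}
For an integer $a$, the inequality $\lceil k/2\rceil\le a$ means $k\le2a$, and
$\lfloor k/2\rfloor\le a$ means $k\le2a+1$. Apply this to
Theorems~\ref{thm:main} and~\ref{thm:rank}.
\end{proof}

For a $768\times768$ layer with $128$ independent probes, first separation can
occur as late as order $1281$. A first difference of full rank $128$ can occur
only up to order $11$.

\subsection{Special Cases}
Take $U=(1,0)^\top$ and use coordinate vectors for the path. For $k=2$, the
construction gives $X_1=[\,1\ \ 1\,]$ and $X_2=[\,1\ \ 0\,]$. For $k=3$, it
gives
\[
X_1=\begin{bmatrix}1&1\\0&1\end{bmatrix},
\qquad
X_2=\begin{bmatrix}1&1\\0&0\end{bmatrix}.
\]
In the latter case the list of Section~\ref{sec:necessity} consists of
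$u=(1,0)^\top$ and $v_2=(1,1)^\top$ in $\R^n$, together with $v_1=(1,0)^\top$ and
$d=(2,1)^\top-(2,0)^\top$ in $\R^m$. The third response of $X_2$ is a multiple
of $v_1$, whereas $d$ is orthogonal to $v_1$.

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:compare} compares the two proofs. Most of the saving is in
necessity, where $d$ plays two roles: it certifies that each $v_j$ is a new
direction, and it supplies the last direction itself. The case $t=1$ of
\eqref{eq:shift} corresponds to what \citet[Lemma~2]{dsprobe} derive from a
perturbation recurrence. Here it is immediate from $v_i=A^iu=B^iu$, and allowing
every $t$ removes the need for their Lemma~3 on stagnating subspaces.

\begin{table}[h]
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\centering
\small
\begin{tabular}{lll}
\toprule
& \textbf{\citet{dsprobe}} & \textbf{This paper}\\
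\midrule
Symmetric block matrix and path & used & used\\
Perturbation recurrence & used in both directions & not needed\\
Verification of the path & induction and the recurrence & one walk count\\
Objects in the necessity proof & two chains of subspaces, two kernels & one list of vectors\\
Stagnation lemma & used for both chains & not needed\\
Even and odd $k$ & separate arguments & one argument\\
Dimension bounds & four estimates & one count\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

First separation at order $k$ forces $k$ independent directions beyond the
probes, alternating between the output and input spaces, and a path shows that
this much room is enough. This proves the theorem of \citet{dsprobe} in full and
extends it to differences of any prescribed rank.

Like the original theorem, these results concern exact equality of responses to
one probe matrix shared by all orders. They do not address approximate
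agreement, separate probes for each order, or prediction accuracy.

\section*{AI Use Statement}
This paper, including its proofs, was written by a large language model. The
proofs have not been checked by a proof assistant.

\begin{thebibliography}{9}

\bibitem[Biggs(1993)]{biggs}
Norman Biggs.
\newblock \emph{Algebraic Graph Theory}.
\newblock Cambridge University Press, second edition, 1993.

\bibitem[Golub and Kahan(1965)]{golubkahan}
Gene Golub and William Kahan.
\newblock Calculating the singular values and pseudo-inverse of a matrix.
\newblock \emph{J. SIAM Ser. B Numer. Anal.}, 2:205--224, 1965.

\bibitem[Gutknecht and Schmelzer(2009)]{grade}
Martin~H. Gutknecht and Thomas Schmelzer.
\newblock The block grade of a block Krylov space.
\newblock \emph{Linear Algebra Appl.}, 430:174--185, 2009.

\bibitem[Heo et~al.(2026)]{mvprobe}
Eunwoo Heo, Kyeongkook Seo, and Jaejun Yoo.
\newblock What linear probes miss: Multi-view probing for weight-space learning.
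\newblock arXiv:2605.23410, 2026.

\bibitem[Hn\v{e}tynkov\'a et~al.(2015)]{band}
Iveta Hn\v{e}tynkov\'a, Martin Ple\v{s}inger, and Zden\v{e}k Strako\v{s}.
\newblock Band generalization of the Golub--Kahan bidiagonalization, generalized
Jacobi matrices, and the core problem.
\newblock \emph{SIAM J. Matrix Anal. Appl.}, 36:417--434, 2015.

\bibitem[Horwitz et~al.(2025)]{probex}
Eliahu Horwitz, Bar Cavia, Jonathan Kahana, and Yedid Hoshen.
\newblock Learning on model weights using tree experts.
\newblock In \emph{CVPR}, 2025.

\bibitem[Shin et~al.(2026)]{dsprobe}
Haechan Shin, Hoonki Lee, Jungwoon Kang, Wooyeol Baek, Sangyeob Kim, and Jongyoo
Kim.
\newblock The reference matters: Displacement probing for weight-space learning.
\newblock arXiv:2611.33998, 2026.

\end{thebibliography}

\appendix

\section{Proof of Separation with Prescribed Rank}
\label{app:rank}

We prove Theorem~\ref{thm:rank} in the notation of Section~\ref{sec:prelim},
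replacing vectors by blocks of $p$ columns.

\subsection{Sufficiency}
Since $p\le r$ and the two inequalities hold, there are blocks $Z_0,\dots,Z_k$
of $p$ columns each, with all $(k+1)p$ columns orthonormal, such that $Z_0$ lies
in $\operatorname{range}(U)$, the odd-indexed blocks lie in $\R^m$, and the
remaining blocks lie in $\R^n\cap\operatorname{range}(U)^\perp$. Let
$A=\sum_{i=1}^k(Z_iZ_{i-1}^\top+Z_{i-1}Z_i^\top)$, and let $B$ omit the term
$i=k$. Both are symmetric and map each side into the other.

We have $AU=BU=Z_1C$ with $C=Z_0^\top U$. Writing $Z_0=UM$ gives $CM=I_p$, so
$C$ has rank $p$. Each of $A$ and $B$ sends a block to the sum of its neighbors
in the corresponding graph. The walk count of Section~\ref{sec:sufficiency}
therefore shows that $(A^j-B^j)U=0$ for $j<k$ and that $(A^k-B^k)U=Z_kC$, which
has rank $p$.

\subsection{Necessity}
Choose a block $W$ of $p$ columns of $U$ such that $D:=(A^k-B^k)W$ has
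independent columns, and put $V_i:=A^iW=B^iW$ for $1\le i<k$. As in
\eqref{eq:shift}, for $1\le j<k$ the map $A^{k-j}-B^{k-j}$ annihilates
$U,V_1,\dots,V_{j-1}$ and sends $V_j$ to $D$. Taking $j=k-1$ and using symmetry
gives $D^\top U=0$ and $D^\top V_i=0$ for $i<k-1$. Also $D^\top V_{k-1}=0$,
because these blocks lie on opposite sides.

Now suppose that
\[
Ua_0+V_1a_1+\dots+V_{k-1}a_{k-1}+Da_k=0,
\qquad a_0\in\R^r,\quad a_1,\dots,a_k\in\R^p.
\]
Multiplying by $D^\top$ gives $D^\top Da_k=0$, so $a_k=0$. If $j\ge1$ were the
largest index with $a_j\ne0$, applying $A^{k-j}-B^{k-j}$ would give $Da_j=0$, a
contradiction. Thus $Ua_0=0$, and $a_0=0$. The columns of
$U,V_1,\dots,V_{k-1},D$ are therefore independent. Of these,
$r+p\lfloor k/2\rfloor$ lie in $\R^n$ and $p\lceil k/2\rceil$ lie in $\R^m$,
which gives both inequalities. \qed

\end{document}
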